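# The Discrimination Capacity of Nonparametric Hypothesis Testing over a Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric composite hypothesis testing with exponentially many hypotheses when each test sample is held by a sensor that gets one use of a discrete memoryless channel $W$. The distributions are known only through training sequences, and different hypotheses are at Kolmogorov–Smirnov (KS) distance at least $\delta$. We determine the worst-case discrimination capacity for every $W$ and $\delta$, with and without feedback to the sensors. With feedback, it is the Shannon capacity of a diluted channel, whose input is replaced with probability $1-\delta$ by an idle letter of the designer's choice. Without feedback, it is zero for $\delta\le 1/2$, even over a noiseless link with an arbitrarily large finite alphabet. Above $1/2$ it jumps to a positive value, given by a second single-letter formula. Feedback therefore strictly increases the capacity for every $\delta<1$. No such collapse occurs under separation in maximum mean discrepancy (MMD) with a shift-invariant kernel.

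## I. Introduction

Decoding a channel code is a test among exponentially many hypotheses. Li, Wang, Bucci, Liang, Chen and Varshney [1] carried this view over to nonparametric classification. In their model, $n$ test samples must be assigned to one of $M=2^{nD}$ clusters of unknown distributions, and the largest rate $D$ that allows vanishing error is the *discrimination capacity*. For clusters of KS diameter at most $D_I$ and separation at least $D_O$, they proved that rates below $\frac{\log e}{8}(D_O-D_I)^2$ are achievable.

In [1] the channel is an analogy, since the decision maker sees the samples themselves. This paper asks what the discrimination capacity is when there is an actual channel. Suppose that the samples are collected by $n$ sensors, each of which sends one symbol to a fusion center. No sensor knows the hypothesis, so none can simply send its part of a codeword. The designer also has no control over the distributions beyond their separation. It is not evident that any positive rate survives.

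We answer the question exactly. The answer depends on whether a sensor's encoder may adapt to the symbols already received from other sensors, which we call *feedback*. Feedback does not change the Shannon capacity of a memoryless channel, but here it can decide whether the capacity is positive at all.

### A. Main Contributions

- We find the discrimination capacity with feedback and prove a strong converse (Theorem 1). For one noiseless bit per sample it equals $\log(1+\delta(1-\delta)^{(1-\delta)/\delta})$.
- We find the discrimination capacity without feedback (Theorem 2). It is zero up to and including $\delta=1/2$ and discontinuous there, for every nontrivial channel. For $\delta<1/2$, at most $2^{O(\sqrt n)}$ hypotheses can be reliably distinguished in the worst case (Proposition 1).
- We show that MMD separation gives a positive rate without feedback at every separation level (Proposition 2).

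### B. Related Work

**Classification with training sequences:** Error exponents and second-order limits for a fixed number of hypotheses were studied in [2], [3], and for continuous data in [4]. A capacity for exponentially many Gaussian subspace classes was introduced in [5]. Our statistical model comes from [1], where the upper and lower bounds on the capacity do not match. None of these works limits each sample to one use of a finite channel.

**Decentralized detection:** The classical large-sample theory [6] keeps the number of hypotheses fixed. Pensia, Jog and Loh [7] let it grow. They showed that for general well-separated distributions, communication constraints can raise the sample complexity from order $\log M$ to $\Omega(M)$, even with adaptive quantizers. Our positive results rely on the order structure behind the KS distance.

**Quantile estimation:** Noisy binary search [8], [9] locates a quantile on $L$ points to accuracy $\alpha$ with $O(\alpha^{-2}\log L)$ threshold queries. Under local privacy, Edmonds, Nikolov and Ullman [10] proved that nonadaptive estimation of a distribution function to small constant accuracy needs $\Omega(\log^2L)$ samples. Aamand et al. [11] deduced an adaptivity gap for the median. These are the closest precedents for our results. They concern estimation, and give neither of our capacity formulas nor the threshold $1/2$.

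Several of our ingredients are borrowed. A family with one moving atom appears in the lower bound of [11]. The kernel $1/j$ in Appendix C is the classical witness for the logarithmic norm of triangular truncation [12], which is also the phenomenon behind [10]. Random hashing to find a heavy cell is standard [13], and Proposition 2 uses random Fourier features [14].

## II. Problem Formulation

This section gives the model, introduces the channels that appear in the results, and prepares the training data for later use. The base of $\log$ is 2.

### A. Nonparametric Hypothesis Testing over a Channel

For distributions on $\mathbb R$, let $d(p,q)=\sup_a|F_p(a)-F_q(a)|$ be the KS distance. Fix $\delta\in(0,1]$ and an integer $S\ge1$. A *model* consists of clusters $\mathcal P_1,\dots,\mathcal P_M$, each containing at most $S$ distributions, and a member $p_m\in\mathcal P_m$ of each. We require

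$$d(p,q)\ge\delta\qquad\text{for all }p\in\mathcal P_m,\ q\in\mathcal P_{m'},\ m\ne m'. \tag{1}$$

Thus $\delta$ plays the role of $D_O$ in [1]. The model is unknown. Every distribution in every cluster independently generates a labeled training sequence of $N$ i.i.d. samples. We assume only that $N\to\infty$ as $n\to\infty$.

The true hypothesis $h$ is uniform on $\{1,\dots,M\}$ and independent of the training data. Given $h$, the test samples $Y_1,\dots,Y_n$ are fresh i.i.d. draws from $p=p_h$.

Let $W(z|x)$ be a channel with finite alphabets $\mathcal X,\mathcal Z$ whose rows $W_x=W(\cdot|x)$ are not all equal. Sensor $t$ sends $\phi_t(Y_t)\in\mathcal X$ through an independent use of $W$, and the fusion center receives $Z_t$.

- *Without feedback*, the measurable encoder $\phi_t$ may depend on all training data and on shared randomness.
- *With feedback*, it may also depend on $Z_1,\dots,Z_{t-1}$.

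The fusion center forms $\hat h$ from the outputs, the training data and the shared randomness. The error probability is $P_e=\Pr(\hat h\neq h)$.

**Definition 1.** A rate $D>0$ is *achievable* if, for $M=\lceil2^{nD}\rceil$, there are schemes with $P_e\to0$ uniformly over all models satisfying (1). The *discrimination capacity* is the supremum of the achievable rates, or zero if there are none. We denote it by $\bar D_{\rm fb}(\delta)$ with feedback and by $\bar D_{\rm nf}(\delta)$ without feedback.

The capacity is thus the best rate that can be guaranteed from the separation alone. The achievable rates in [1] are guarantees of the same kind.

### B. Connection to the Channel Coding Problem

For a distribution $Q$ on $\mathcal Z$, define the *diluted channel*

$$W^{\delta,Q}(z|x)=\delta W(z|x)+(1-\delta)Q(z).$$

Write $I(P,V)$ for the mutual information of a channel $V$ with input law $P$, and $PW$ for the output law of $W$.

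Suppose that hypothesis $m$ puts mass $\delta$ at the point $m$, and that a sensor observing $m$ sends its letter of the $m$-th codeword. If the remaining mass lies elsewhere, the sensors that observe it can send an idle letter $x_0$. The codeword then passes through $W^{\delta,W_{x_0}}$. If the remaining mass is instead spread over $\{1,\dots,M\}$, those sensors send letters of wrong codewords, and the channel is $W^{\delta,PW}$.

We show that the first example is the worst case with feedback. The second is the worst case without feedback exactly when $\delta>1/2$.

### C. Preliminaries on the Training Data

**Lemma 1.** Fix $\eta\in(0,\delta/2)$. From the training data one can select a list of at most $MS$ labeled empirical distributions, called *references*, such that:

1. References with different labels are at distance at least $\delta-2\eta$.
2. With probability at least $1-4Se^{-2N\eta^2}$, the list contains a reference $r^*$ with label $h$ and $d(p,r^*)\le\eta$.

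*Proof.* Call a label *bad* if one of its empirical distributions is farther than $\eta$ from its source. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], each label is bad with probability at most $2Se^{-2N\eta^2}$.

Join two labels if they have empirical distributions at distance less than $\delta-2\eta$. By (1), every edge has a bad endpoint. Delete the labels covered by a maximal matching, and keep the empirical distributions of the others. No edge remains, which gives the first claim.

The deleted good labels are matched to distinct bad labels. Hence the number of labels that are bad or deleted is at most twice the number of bad labels. The second claim follows because $h$ is uniform and independent of the training data. ∎

In the KS achievability proofs we condition on the training data and on $h$, and assume that $r^*$ exists. The training values and the open gaps around them divide $\mathbb R$ into finitely many ordered parts. Replacing each sample by the index of its part preserves the distances between references and does not increase $d(p,r^*)$. We may therefore take $p$ and all references to be distributions on $\{1,\dots,L\}$.

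## III. Main Results

### A. Discrimination Capacity with Feedback

**Theorem 1.** For every $\delta\in(0,1]$,

$$\bar D_{\rm fb}(\delta)=\max_{x_0\in\mathcal X}\ \max_P\ I\big(P,W^{\delta,W_{x_0}}\big). \tag{2}$$

At every larger rate there is a sequence of models on which $P_e\to1$ for all schemes.

*Proof.* See Appendix A. ∎

The scheme rests on the fact that, as long as two hypotheses remain plausible, some unexplored interval has mass at least about $\delta$. If this mass is concentrated in a small part of the interval, a channel code locates that part at rate (2). Otherwise we run a slower search that splits the mass. A potential argument shows that the slow search is needed only a bounded number of times.

### B. Discrimination Capacity without Feedback

**Theorem 2.** For every $\delta\in(0,1]$,

$$\bar D_{\rm nf}(\delta)=\begin{cases}0,&\delta\le 1/2,\\[2pt] \displaystyle\max_P I\big(P,W^{\delta,PW}\big),&\delta>1/2.\end{cases} \tag{3}$$

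*Proof.* See Appendix B for $\delta>1/2$ and Appendix C for $\delta\le1/2$. ∎

When $\delta\le1/2$, a distribution has room for two components of mass $\delta$. One separates it from all hypotheses except a single twin. The other separates it from the twin in a way that is almost invisible to encoders fixed in advance. When $\delta>1/2$, we show that almost every hypothesis must put most of its mass in a block containing the medians of only a few others, and this prevents such hiding.

Below the threshold, the collapse has a quantitative form.

**Proposition 1.** Let $\delta<1/2$, $M\ge4$ and $L=\lfloor M/2\rfloor$. There is a model on which every scheme without feedback satisfies

$$P_e\ge\frac LM\left(1-\frac{\delta}{\ln L}\sqrt{\frac{24\,n|\mathcal Z|}{1-2\delta}}\right).$$

In particular, $\liminf P_e\ge1/2$ if $(\log M)/\sqrt n\to\infty$.

*Proof.* See Appendix C. ∎

**Remark 1.** The achievability proofs use no bound on the cluster diameters. The converses use one distribution per cluster and hold even if the distributions are known. Hence (2) and (3) remain valid under any diameter constraint $D_I$. The converses also hold for continuous distributions: spread each atom uniformly over a short interval, so that the position within the interval is just independent randomness.

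**Corollary 1.** For $0<\delta<1$ we have $\bar D_{\rm nf}(\delta)<\bar D_{\rm fb}(\delta)$. At $\delta=1$ both equal the Shannon capacity of $W$.

*Proof.* The case $\delta=1$ is immediate. Since (2) is positive, so is the case $\delta\le1/2$. Otherwise let $P$ attain (3), and put $Q=PW$. The log-sum inequality gives

$$I(P,W^{\delta,Q})\le\sum_{x_0}P(x_0)\,I(P,W^{\delta,W_{x_0}}).$$

Equality requires that, whenever $P(x)Q(z)>0$, the likelihood ratio

$$1+\frac{\delta\,(W(z|x)-Q(z))}{\delta Q(z)+(1-\delta)W(z|x_0)}$$

be constant over $x_0$ in the support of $P$. Since (3) is positive, some such pair has $W(z|x)\ne Q(z)$. For this $z$, the value $W(z|x_0)$ is not constant on the support of $P$, so the inequality is strict. ∎

**Corollary 2.** For the noiseless binary channel and $0<\delta<1$,

$$\bar D_{\rm fb}(\delta)=\log\big(1+\delta(1-\delta)^{(1-\delta)/\delta}\big),\qquad \bar D_{\rm nf}(\delta)=\Big[1-H_b\Big(\frac{1-\delta}2\Big)\Big]\mathbf 1\{\delta>1/2\},$$

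where $H_b$ is the binary entropy function.

*Proof.* The channel in (2) is a Z-channel, and the first expression is its well-known capacity. For the second, put $\bar\delta=1-\delta$. In nats, $I(P,W^{\delta,PW})=\psi(P(0))+\psi(P(1))$, where

$$\psi(t)=t(\delta+\bar\delta t)\ln(\bar\delta+\delta/t)+\bar\delta\, t(1-t)\ln\bar\delta .$$

With $v=1+\delta/(\bar\delta t)\geq 1$, we have $\psi''(t)=\bar\delta(2\ln v-v+1/v)\le0$. So the uniform input is optimal. It gives a binary symmetric channel with crossover probability $\bar\delta/2$. ∎

### C. Comparison with MMD Separation

Consider a kernel $k(y,y')=\mathbb E\cos(\omega(y-y'))$ with random $\omega$, such as the Gaussian kernel. Let $\mathrm{MMD}(p,q)$ be the Hilbert space distance between the mean embeddings of $p$ and $q$.

**Proposition 2.** Suppose that (1) holds with $\mathrm{MMD}$ in place of $d$. Then the rate $c_W\delta^2$ is achievable without feedback, where $c_W>0$ depends only on $W$.

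*Proof.* See Appendix D. ∎

## IV. Numerical Results

Table I evaluates Corollary 2. Without feedback, the capacity jumps by about $0.189$ bit at $\delta=1/2$.

**Table I.** Discrimination capacity with one noiseless bit per sample.

| $\delta$ | 0.1 | 0.25 | 0.5 | $0.5^+$ | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|---|
| With feedback | 0.055 | 0.145 | 0.322 | 0.322 | 0.407 | 0.558 | 0.763 |
| Without feedback | 0 | 0 | 0 | 0.189 | 0.278 | 0.456 | 0.714 |

The feedback capacity is at least $\log(1+\delta/e)\ge0.45\,\delta$. The KS rate proved in [1] for unquantized samples is at most $0.181\,\delta^2$. Under the uniform prior, one adaptively chosen bit per sample therefore beats that guarantee at every separation.

## V. Conclusion

We determined the discrimination capacity of KS-separated hypotheses over every discrete memoryless channel, with and without feedback. Both formulas are mutual informations of diluted channels, except that without feedback the capacity vanishes for $\delta\le1/2$. We leave open the exact capacity under MMD separation and the exact capacity with a fixed number of feedback rounds.

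## Appendix

### A. Proof of Theorem 1

We first show that channel codes can tolerate small perturbations of the channel.

**Lemma 2.** Let $V$ be a channel from $\mathcal X$ to $\mathcal Z$ whose capacity exceeds $R>0$. There are $\tau,c>0$ such that, for all large $\ell$, some code with $\lfloor2^{\ell R}\rfloor$ words $x^\ell(j)$ has the following property. For every $j$, if $Z_1,\dots,Z_\ell$ are independent and

$$\Pr(Z_t=z)\le V(z|x_t(j))+\tau\quad\text{for all }t,z,$$

then the decoder returns $j$ with probability at least $1-2^{-c\ell}$.

*Proof.* Let $V_\rho=(1-\rho)V+\rho/|\mathcal Z|$. The random coding exponent of $V$ at rate $R$ is positive, and it is a supremum of continuous functions of the channel. Hence there is $E>0$ such that, for all small $\rho$, the channel $V_\rho$ has codes of this size with maximal error at most $4\cdot2^{-\ell E}$ [16, Sec. 5.6].

Choose such a $\rho>0$ with $-\log(1-\rho)<E/2$, and put $\tau=\rho/|\mathcal Z|$. Since $V+\tau\le V_\rho/(1-\rho)$, the error probability is at most $4(1-\rho)^{-\ell}2^{-\ell E}$. ∎

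Let $C$ be the right side of (2), attained at $x_0$, and let $V=W^{\delta,W_{x_0}}$.

**Achievability.** Fix $0<D<R<C$, take $\tau$ from Lemma 2, and apply Lemma 1 with $\eta=\min\{\delta/60,\tau/9\}$. Put

$$\ell=\lceil\sqrt n\,\rceil,\qquad K=\lfloor(2^{\ell R}-1)/2\rfloor .$$

*Measurements.* The fusion center keeps a set of *live* references, initially all of them. It also keeps a set of *cuts* $a$, each with an estimate $\hat F(a)$ of $F_p(a)$. The initial cuts are $0$ and $L$, with values $0$ and $1$. An interval $(u,v]$ between consecutive cuts is a *cell*. For any two cuts, write $\hat p((u,v])=\hat F(v)-\hat F(u)$.

Fix $x',x'',z'$ with $W(z'|x')\ne W(z'|x'')$. To *measure* a point $a$, let $\lceil n^{1/4}\rceil$ fresh sensors send $x'$ if their sample is at most $a$, and $x''$ otherwise. An affine function of the frequency of $z'$ gives an unbiased estimate $\hat F(a)$. By Hoeffding's inequality, it is within $\eta$ of $F_p(a)$ except with probability $2\exp(-c'n^{1/4})$, where $c'>0$ is a constant. The point $a$ becomes a cut, and every live $r$ with $|F_r(a)-\hat F(a)|>2\eta$ is discarded. Existing cuts are not measured again.

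As long as all measurements are accurate to within $\eta$, the reference $r^*$ stays live, and

$$|F_r(a)-F_p(a)|\le3\eta\quad\text{for every live }r\text{ and every cut }a. \tag{4}$$

We describe the scheme under this assumption. It stops with an arbitrary answer if a step is undefined or the sensors run out.

*One round.* If all live references have the same label, output that label. Otherwise perform the following steps.

1. Choose live $r,r'$ and a point $a$ with $F_r(a)-F_{r'}(a)\ge\delta-2\eta$. By (4), $a$ is not a cut. So $u<a<v$ for a cell $I=(u,v]$, which has at least two points. Since $F_r(v)-F_{r'}(u)\ge\delta-2\eta$, (4) gives
$$p(I)\ge\delta-8\eta,\qquad r''(I)\ge\delta-14\eta\ \text{ for every live }r''. \tag{5}$$

2. Let $A$ be the number of live references. Condition each on $I$, take its median, and sort these medians as $c_1\le\dots\le c_A$. The points $c_{\lceil iA/K\rceil}$, $1\le i\le K$, and the gaps around them divide $I$ into at most $2K+1$ *pieces*. Each piece is a single point or contains fewer than $A/K$ of the medians.

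3. Assign distinct codewords from Lemma 2 to the pieces, and let $\theta=\min\{1,\delta/\hat p(I)\}$. Use $\ell$ fresh sensors. If the sample of the $t$-th sensor lies in a piece $J$, it sends $x_t(J)$ with probability $\theta$. In all other cases it sends $x_0$. Decode a piece $\hat J$, choosing arbitrarily if the decoded word is unassigned.

4. Measure both endpoints of $\hat J$. The round is *accepted* if $\hat p(I)-\hat p(\hat J)\le5\eta$, and *rejected* otherwise.

5. If the round is rejected, put $\mu=(\hat F(u)+\hat F(v))/2$. Bisect over the endpoints of the pieces, measuring each point visited and maintaining $\hat F(u')\le\mu<\hat F(v')$. Stop when $(u',v']$ is a single piece. This takes $O(\ell)$ measurements.

*Decoding.* Call the round *concentrated* if some piece $J$ has $p(I\setminus J)\le\eta$. From (5) and $|\hat p(I)-p(I)|\le2\eta$ we get $|\theta p(I)-\delta|\le8\eta$. In a concentrated round, the outputs in step 3 are independent given the past, and

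$$\Pr(Z_t=z)\le(1-\theta p(I))W(z|x_0)+\theta p(I)W(z|x_t(J))+\eta\le V(z|x_t(J))+9\eta .$$

By Lemma 2, $\hat J=J$ except with probability $2^{-c\ell}$.

There are at most $n$ measurements and decodings. A union bound over the first one to fail shows that, with probability $1-o(1)$, all measurements are accurate and all concentrated rounds are decoded correctly. On this event any label that the rounds output is correct. It remains to show that $n$ sensors suffice.

*Accepted rounds.* Here $p(I\setminus\hat J)\le9\eta$. By (4) and (5), every reference that is still live satisfies

$$r(I\setminus\hat J)\le21\eta<r(I)/2,$$

so its median from step 2 lies in $\hat J$. If $\hat J$ is not a single point, the number of live references falls by a factor of at least $K$. This happens at most $\log(MS)/\log K$ times. If $\hat J$ is a single point, it is a new one-point cell of $p$-mass at least $\delta-17\eta\geq\delta/2$. This happens at most $2/\delta$ times.

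*Rejected rounds.* A correctly decoded concentrated round is accepted. So in a rejected round every piece has mass less than $p(I)-\eta$. After step 5, the intervals $(u,u']$ and $(v',v]$ each have mass at most $p(I)/2+2\eta\le p(I)-\eta$. Thus every new cell inside $I$ has mass at most $p(I)-\eta$.

Consider the potential

$$\Phi=\sum_{\text{cells }I'}p(I')^2\in[0,1].$$

Adding cuts never increases $\Phi$, and a rejected round lowers it by at least $\eta\,p(I)\ge\eta\delta/2$. Hence there are at most $2/(\eta\delta)$ rejected rounds.

*Number of sensors.* There are at most $(D/R)\sqrt n+O(1)$ rounds. Steps 1–4 use $\ell+O(n^{1/4})$ sensors per round, and all executions of step 5 together use $O(n^{3/4})$. The total is at most $(D/R)n+O(n^{3/4})$, which is below $n$ for large $n$. All the bounds are uniform over models, so $D$ is achievable.

**Converse.** Write $\langle y\rangle$ for the unit mass at $y$. Take the one-element clusters

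$$p_m=(1-\delta)\langle0\rangle+\delta\langle m\rangle,\qquad 1\le m\le M,$$

which satisfy (1). Condition on the training data and the shared randomness, which are independent of $h$ and the test samples. Given $h=m$ and the past, $Z_t$ has law $V_{\phi_t(0)}(\cdot|\phi_t(m))$, where $V_x=W^{\delta,W_x}$.

We adapt the standard strong converse for channels with feedback. Let $Q_x$ be the capacity-achieving output law of $V_x$. Every row of $V_x$ has divergence at most $C$ from $Q_x$ [16, Thm. 4.5.1]. The product $\mathbf Q(z^n)=\prod_tQ_{\phi_t(0)}(z_t)$ is a probability law that does not depend on $m$.

Under $h=m$, the log-likelihood ratio against $\mathbf Q$ is a sum of $n$ uniformly bounded terms whose conditional means are at most $C$. For fixed $\xi>0$, Chebyshev's inequality for martingales shows that it exceeds $n(C+\xi)$ with probability $O(1/n)$. Therefore

$$1-P_e\le O(1/n)+\frac{2^{n(C+\xi)}}M\sum_m\mathbf Q(\hat h=m)=O(1/n)+\frac{2^{n(C+\xi)}}M .$$

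For $D>C$, choosing $\xi<D-C$ gives $P_e\to1$. ∎

### B. Proof of Theorem 2 for $\delta>1/2$

**Achievability.** Fix $P$, put $Q=PW$, and let $0<D<I(P,W^{\delta,Q})$. Discard letters with $P(x)=0$ or $Q(z)=0$. By continuity, there is $s\in(1/2,\delta)$ with $I_s:=I(P,W^{s,Q})>D$. Apply Lemma 1 with $\eta$ so small that $\delta-8\eta>s$.

*Blocks.* Let $c(r)=\min\{a:F_r(a)\ge1/2\}$ be the median of $r$. Two references with different labels can be ordered so that $F_r(a)-F_{r'}(a)\ge\delta-2\eta>1/2$ at some point $a$, which we call their *witness*. Then

$$c(r)\le a<c(r'). \tag{6}$$

In particular, at most $S$ references share a median.

Put $B=\lceil n^{1/4}\rceil$. Sweep $\{1,\dots,L\}$ from the left, closing a *block* as soon as it contains at least $B$ medians, counted with multiplicity. Any remainder forms a last block. There are at most $MS/B+1$ blocks, each with fewer than $B+S$ medians. A reference *belongs* to the block containing its median. It is *light* if it gives that block mass less than $\delta-3\eta$.

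**Lemma 3.** At most $(MS/B+1)/\eta$ labels have a light reference.

*Proof.* Consider a block $(u,v]$. Each of its references has $F_r(u)<1/2$, so $\lfloor F_r(u)/\eta\rfloor$ takes at most $1/\eta$ values. Suppose that two of them share this value and have different labels. Order them as in (6). Their witness lies in the block, so

$$\delta-2\eta\le F_r(v)-F_{r'}(u)\le r((u,v])+\eta .$$

Thus $r$ is not light. Hence the light references with a given block and a given value all have the same label. ∎

The bound in Lemma 3 is $o(M)$, and $h$ is uniform and independent of the training data. At a cost of $o(1)$ in error probability, we may therefore assume that $r^*$ is not light. Its block $b^*$ then satisfies $p(b^*)\ge\delta-5\eta>s$. Every other block has mass at most $1-s<s$.

*Random encoders.* To *hash* a partition, sensor $t$ uses shared randomness to draw independent letters $x_t(J)\sim P$, one for each part $J$. It sends the letter of the part containing its sample. Define the bounded score

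$$f(x,z)=\log\Big(1-s+s\frac{W(z|x)}{Q(z)}\Big).$$

If $p(J)=w$, the pairs $(x_t(J),Z_t)$ are i.i.d. with law $P(x)W^{w,Q}(z|x)$. The mean score $\mu(w)$ is affine in $w$. We have $\mu(s)=I_s>0$, and $\mu(0)\le0$ by Jensen's inequality. So $\mu$ is strictly increasing. Direct expansion also gives

$$\mathbb E\,2^{f(x_t(J),Z_t)}=1+ws\chi,\qquad \chi=\sum_{x,z}P(x)\frac{(W(z|x)-Q(z))^2}{Q(z)} . \tag{7}$$

*Finding the block.* The first $n_1=n-B(B+S)^2=n-o(n)$ sensors hash the partition into blocks. Choose constants $\gamma$ and $w_0\in(0,s)$ such that

$$\max\{D+\log(1+w_0\chi),\ \mu(1-s)\}<\gamma<I_s .$$

The decoder looks for the unique block whose average score is at least $\gamma$.

At most $1/w_0$ blocks have mass at least $w_0$. By Hoeffding's inequality, with probability $1-o(1)$ the block $b^*$ passes and the others among these fail. By (7) and Markov's inequality, the probability that any block of smaller mass passes is at most

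$$(MS+1)\,2^{-n_1(\gamma-\log(1+w_0\chi))}\to0 .$$

*Finding the label.* For each block $b=(u_b,v_b]$, list a witness for every pair of its references with different labels. By (6), these points lie in $b$. Pad the list with copies of $v_b$ to obtain points $a_{b,1},\dots,a_{b,(B+S)^2}$.

Divide the remaining sensors into $(B+S)^2$ groups of size $B$. Group $j$ hashes the partition consisting of the disjoint intervals $(u_b,a_{b,j}]$, over all blocks $b$, and the complement of their union. These encoders serve all blocks at once, so they need no feedback.

Applying $\mu^{-1}$ to an average score estimates the mass of the corresponding interval. By Hoeffding's inequality and a union bound, all $(B+S)^2$ estimates for $b^*=(u,v]$ are accurate to within $\eta$ with probability $1-o(1)$. The decoder selects a reference of the decoded block whose masses are within $3\eta$ of all these estimates, and outputs its label.

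The reference $r^*$ qualifies. Any qualifying $r$ agrees with $r^*$ to within $6\eta$ on each listed interval. If its label differed from that of $r^*$, their witness $a$ would give

$$|r((u,a])-r^*((u,a])|\ge\delta-2\eta-|F_r(u)-F_{r^*}(u)|\ge\delta-2\eta-\tfrac12>6\eta .$$

This is a contradiction, so the output is $h$.

**Converse.** Let $U$ be uniform on $\{1,\dots,M\}$, and take $p_m=\delta\langle m\rangle+(1-\delta)U$. These distributions satisfy (1). Condition on the training data and the shared randomness, so that the encoders are fixed.

Let $P_t$ be the law of $\phi_t(h)$. Given $h$, the outputs are independent and $Z_t$ has law $W^{\delta,P_tW}(\cdot|\phi_t(h))$. Hence

$$I(h;Z^n)\le\sum_tI(h;Z_t)=\sum_tI(P_t,W^{\delta,P_tW})\le n\max_PI(P,W^{\delta,PW}).$$

Fano's inequality gives $(1-P_e)\log M\le1+n\max_PI(P,W^{\delta,PW})$, and this bound survives averaging over the conditioning. ∎

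### C. Proof of Proposition 1 and of Theorem 2 for $\delta\le1/2$

Let $L=\lfloor M/2\rfloor$ and $\Lambda=\sum_{j=1}^L1/j\ge\ln L$. Let $U$ be uniform on $\Omega=\{1,\dots,3L\}$. For $a\in\{L+1,\dots,2L\}$, define

$$\nu_a^\pm=\frac1\Lambda\sum_{j=1}^L\frac1j\langle a\pm j\rangle,\qquad p_a^\pm=\delta\langle-a\rangle+\delta\nu_a^\pm+(1-2\delta)U .$$

If $M$ is odd, add the hypothesis $\langle3L+1\rangle$, which is at distance 1 from the others. Distributions with different $a$ are separated by $\delta$ on the negative axis. The distribution functions of $p_a^+$ and $p_a^-$ differ by $\delta$ at $a$. So (1) holds. Below, $\mathbb E_a$ denotes the uniform average over $a$.

**Lemma 4.** For every $g:\Omega\to[0,1]$,

$$\mathbb E_a\Big(\int g\,d\nu_a^+-\int g\,d\nu_a^-\Big)^2\le\frac{48}{\Lambda^2}\int g\,dU .$$

*Proof.* Extend $g$ by zero to $\mathbb Z$. The difference of the integrals equals $\Lambda^{-1}\sum_{j\le L}(g(a+j)-g(a-j))/j$. This is a convolution with Fourier multiplier $2i\Lambda^{-1}\sum_{j\le L}\sin(j\omega)/j$. We use the classical bound [17], valid for all $L$ and $\omega$,

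$$\Big|\sum_{j\le L}\frac{\sin j\omega}j\Big|\le\int_0^\pi\frac{\sin t}t\,dt<2 .$$

By Parseval's identity, the sum over $a$ of the squared differences is at most $16\Lambda^{-2}\sum_yg(y)^2\le48L\Lambda^{-2}\int g\,dU$. Divide by $L$. ∎

Condition on the training data and the shared randomness. Let $Q^\pm_{t,a}$ and $\bar Q_t$ be the laws of $Z_t$ when the sample has law $p_a^\pm$ and $U$, respectively. Put

$$\Gamma_{t,a}=\sum_{z:\bar Q_t(z)>0}\frac{(Q^+_{t,a}(z)-Q^-_{t,a}(z))^2}{\bar Q_t(z)} .$$

The two laws $Q_{t,a}^\pm$ agree wherever $\bar Q_t(z)=0$. The encoder does not depend on $a$, so Lemma 4 applies to $g(y)=W(z|\phi_t(y))$ and gives

$$\mathbb E_a\Gamma_{t,a}\le48\,\delta^2|\mathcal Z|/\Lambda^2 . \tag{8}$$

Let $T_a$ be the total variation distance between $\prod_tQ^+_{t,a}$ and $\prod_tQ^-_{t,a}$. The error probabilities under $p_a^+$ and $p_a^-$ sum to at least $1-T_a$. Therefore

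$$P_e\ge\frac LM\,\mathbb E_a(1-T_a). \tag{9}$$

*The case $\delta<1/2$.* We have $Q^-_{t,a}\ge(1-2\delta)\bar Q_t$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $D_{KL}(Q^+_{t,a}\|Q^-_{t,a})\le\Gamma_{t,a}/(1-2\delta)$ in nats. Pinsker's inequality, Jensen's inequality and (8) now yield

$$\mathbb E_aT_a\le\frac\delta\Lambda\sqrt{\frac{24\,n|\mathcal Z|}{1-2\delta}} .$$

With (9), this proves Proposition 1 and shows that no positive rate is achievable.

*The case $\delta=1/2$.* Let $\tau_{t,a}$ be the total variation distance between $Q^+_{t,a}$ and $Q^-_{t,a}$. The common atom at $-a$ gives $\tau_{t,a}\le1/2$. The Cauchy–Schwarz inequality gives $\tau_{t,a}\le\frac12\sqrt{\Gamma_{t,a}}$, so $\mathbb E_a\tau_{t,a}\le\sqrt{3|\mathcal Z|}/\Lambda$ by (8).

Couple the coordinates maximally and independently, and use $1-x\ge4^{-x}$ on $[0,1/2]$. Jensen's inequality then gives

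$$\mathbb E_a(1-T_a)\ge\mathbb E_a\prod_t(1-\tau_{t,a})\ge4^{-n\sqrt{3|\mathcal Z|}/\Lambda}.$$

For $M=\lceil2^{nD}\rceil$ we have $\Lambda\ge nD\ln2-O(1)$. By (9),

$$\liminf_{n\to\infty}P_e\ge\tfrac12\exp\big(-2\sqrt{3|\mathcal Z|}/D\big)>0$$

for every $D>0$. ∎

### D. Proof of Proposition 2

An empirical distribution of $N$ samples has expected squared MMD at most $1/N$ from its source. By Markov's inequality, the proof of Lemma 1 therefore applies to MMD, with failure probability at most $2S/(N\eta^2)$. Take $\eta=\delta/6$.

Using shared randomness, draw $f_t(y)=\cos(\omega_ty+u_t)$. Here the $\omega_t$ are copies of $\omega$, the $u_t$ are uniform on $[0,2\pi)$, and all are independent. Writing $qf=\int f\,dq$, we have

$$\mathbb E(qf_t-q'f_t)^2=\tfrac12\mathrm{MMD}^2(q,q').$$

With $x',x'',z'$ as in Appendix A, sensor $t$ sends $x'$ with probability $(1+f_t(Y_t))/2$ and $x''$ otherwise. An affine function $T_t$ of $\mathbf 1\{Z_t=z'\}$ satisfies $\mathbb E[T_t|f_t]=pf_t$ and $|T_t|\le c_1$, where $c_1$ depends only on $W$. The decoder outputs the label of a reference that minimizes $\sum_t(T_t-rf_t)^2$.

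Let $r$ have a wrong label, and put $\Delta=\mathrm{MMD}(r,r^*)\ge4\eta$. The variables

$$G_t=(T_t-rf_t)^2-(T_t-r^*f_t)^2=(r^*f_t-rf_t)(2T_t-rf_t-r^*f_t)$$

are i.i.d. and bounded in absolute value by $4c_1+4$. They satisfy $\mathbb EG_t^2\le2(c_1+1)^2\Delta^2$. By the Cauchy–Schwarz inequality, $\mathbb EG_t\ge\Delta^2/2-\Delta\eta\ge\Delta^2/4$.

Bernstein's inequality gives $\Pr(\sum_tG_t\le0)\le2^{-c_2n\delta^2}$, where $c_2>0$ depends only on $W$. A union bound over at most $MS$ references proves the claim with $c_W=c_2/2$. ∎
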